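# Tight error bounds for Elastic Averaging SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close the center variable of Elastic Averaging SGD (*EASGD*) gets to the minimizer of a $\mu$-strongly convex, $L$-smooth function, with $p$ workers, learning rate $\eta$ and noise variance $\sigma^2$. Zhang, Choromanska and LeCun proved an upper bound for the synchronous algorithm on part of its stability region. We find the exact worst-case stationary error as $p\to\infty$, in closed form, on the whole stability region. On their region the formula is accurate to within $\eta\sigma^2/(\mu p)$ for every $p$.

We then treat the asynchronous algorithm with moving rate $\alpha$ and communication period $\tau$. Under every schedule and for small learning rates, its accumulated error on a smooth convex function is at most about twice that on a one-dimensional quadratic. With $\epsilon=\eta L\tau$, we show that the round-robin scheme has worst-case error of exact order
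$$\frac{\eta\sigma^2}{\mu}\min\Big\{1,\ \frac1p+\frac\epsilon\alpha+\sqrt{\epsilon\alpha}\Big\},$$
and that reshuffling the workers removes the last term. Linear speed-up therefore lasts up to order $\epsilon^{-1/2}$ workers for synchronous *EASGD* with elastic symmetry, $\epsilon^{-2/3}$ in the round-robin scheme, and $\epsilon^{-1}$ with reshuffling.

## 1 Introduction

A basic question about any parallel version of stochastic gradient descent (*SGD*) is how many workers it can use before more stop helping. In *EASGD* [1, 2], each worker runs *SGD* and is pulled toward a center variable kept by a master. Zhang, Choromanska and LeCun showed that on quadratics the stationary error of the center is of order $1/p$. For strongly convex functions, their Theorem 7.1 bounds the error of the synchronous algorithm, with a term that does not decrease with $p$. For the asynchronous algorithm, which is the one they run, they proved stability on a noiseless one-dimensional quadratic.

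Later work gives further upper bounds. Wang and Joshi [3] bound the gradient norm of synchronous *EASGD* on non-convex functions, and Boffi and Slotine [4] analyze a continuous-time model. The theory of Koloskova et al. [5] allows time-varying averaging, but its error and its admissible learning rate depend on a spectral gap. Vogels et al. [6] and Takezawa et al. [7] use the whole spectrum, with proofs for a fixed symmetric averaging matrix. See also the small-step expansions in [8]. We know of no matching lower bound for *EASGD* beyond quadratics, and of no tight rate for its asynchronous variant.

This paper supplies both. For the synchronous algorithm we obtain the exact limiting constant. For the asynchronous algorithm we obtain matching bounds in all the parameters, which are polynomially better than those the spectral gap gives.

Several tools are borrowed.

- Quadratic constraints on the gradient come from [11]. They are used in [12] to compare noise amplification on strongly convex functions and on quadratics for sequential methods.
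- Our triangular factorization is a finite-horizon form of the completion of squares used in robust $H_2$ analysis [13]. The idea that a linear noise process should predict decentralized *SGD* appears in [6].
- Lower bounds based on a jump in curvature appear for local *SGD* in [9, 10]. We replace their one-dimensional function by a cone.
- We also use stationary laws as in [14], the mean-field coupling of [15], and Nash's method [16].

Section 2 fixes the setting, Section 3 recalls the algorithms, Section 4 states the results and Section 5 concludes. All proofs are in the Supplement.

## 2 Problem setting

Unless stated otherwise, $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$, and $\kappa=L/\mu$. We translate so that the minimizer is $x^*=0$ and $F(0)=0$. A worker at $x$ observes $\nabla F(x)-\xi$. As in [1], the noise vectors are i.i.d. with zero mean and $\mathbb E|\xi|^2\le\sigma^2$, where $\sigma>0$.

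The *worst-case error* $\mathcal E$ is the supremum of $\limsup_t\mathbb E|\tilde x_t|^2$ over all dimensions, functions, noise laws and starting points. Here $\tilde x_t$ is the center variable. The symbols $C$, $\gtrsim$ and $\asymp$ involve absolute constants only.

We use three standard facts [17, Section 2.1].

- **(F1)** With $Q(x,g)=\langle g-\mu x,\,g-Lx\rangle$, we have $Q(x,\nabla F(x))\le0$.
- **(F2)** $2LF(x)\le2L\langle\nabla F(x),x\rangle-|\nabla F(x)|^2$. This also holds for $\mu=0$.
- **(F3)** If $\Theta$ is $m_1$-strongly convex and $m_2$-smooth on a Hilbert space, then $s\mapsto s-\nabla\Theta(s)$ is Lipschitz with constant $\max\{1-m_1,m_2-1\}$.

## 3 EASGD update rule

Let $\eta,\alpha,\beta>0$ and $\bar x_t=\frac1p\sum_ix^i_t$. The synchronous algorithm is
$$x^i_{t+1}=x^i_t-\eta(\nabla F(x_t^i)-\xi^i_t)-\alpha(x^i_t-\tilde x_t),\qquad \tilde x_{t+1}=\tilde x_t+\beta(\bar x_t-\tilde x_t).\tag{1}$$
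The choice $\beta=p\alpha$ is called *elastic symmetry*. Theorem 7.1 of [1] assumes
$$\eta(\mu+L)\le2(1-\alpha),\qquad\beta\le1.\tag{2}$$
Solving its three inequalities at stationarity gives
$$\mathcal E\le\Big(1-\frac1p\Big)B_0+\frac{\eta(\mu+L)\sigma^2}{2\mu Lp},\qquad B_0=\frac{\eta^2\sigma^2(\sqrt\kappa-1)^2}{\alpha+\gamma_1+\gamma_2},\tag{3}$$
where $\gamma_1=2\eta\mu L/(\mu+L)$ and $\gamma_2=(\sqrt\kappa-1)^2\gamma_1$.

### 3.1 Asynchronous EASGD

A *schedule* assigns to each step $n$ a worker $i_n$ and a rate $\alpha_n\in[0,\alpha]$, independently of the noise. Let $q_n$ be the current value of $x^{i_n}$ and let $g_n=\nabla F(q_n)-\xi_n$. Step $n$ performs the simultaneous updates
$$x^{i_n}\leftarrow q_n-\eta g_n-\alpha_n(q_n-\tilde x),\qquad\tilde x\leftarrow\tilde x+\alpha_n(q_n-\tilde x).\tag{4}$$

A *block* consists of $\tau$ consecutive steps of one worker: an *exchange* with $\alpha_n=\alpha$, followed by $\tau-1$ local steps with $\alpha_n=0$. A *round* contains one block of each worker, in some order. This is Algorithm 1 of [1] when every worker communicates once per round. Local steps commute with the steps of other workers, so they can run in parallel.

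In the *round-robin scheme* the order never changes. In the *reshuffled scheme* the orders are independent uniform permutations.

Let $e_r$ be the average of $\mathbb E|\tilde x|^2$ over the $p$ moments just before the exchanges of round $r\ge0$. For these schemes $\mathcal E$ is defined with $\limsup_re_r$.

## 4 Error analysis of EASGD in the synchronous and asynchronous schemes

We begin with the synchronous algorithm. Put
$$M_h=\begin{pmatrix}\alpha+\eta h&-\sqrt{\alpha\beta}\\-\sqrt{\alpha\beta}&\beta\end{pmatrix},\qquad\lambda=\max\{1-\lambda_{\min}(M_\mu),\ \lambda_{\max}(M_L)-1\}.$$
Since $M_\mu\succ0$, we have $\lambda<1$ exactly when $2I-M_L\succ0$, that is, when
$$\beta<2,\qquad(2-\eta L)(2-\beta)>2\alpha.\tag{5}$$
This is the condition found in [1] for quadratics, and it is weaker than (2). Under (5), the numbers $a=\alpha+\eta\mu$ and $b=\alpha+\eta L$ lie in $(0,2)$. Define
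$$B=\frac{\sigma^2}{4\mu L}\Big(\sqrt{b(2-a)}-\sqrt{a(2-b)}\Big)^2.$$

**Theorem 4.1.** *Consider the synchronous algorithm (1).*

*(a) $\mathcal E<\infty$ if and only if (5) holds. In that case $(\mathbb E|\tilde x_t|^2)^{1/2}\le\sqrt{\mathcal E}+O(\lambda^t)$ as $t\to\infty$.*

*(b) Under (5),*
$$\Big(1-\frac1p\Big)B\le\mathcal E\le\Big(\sqrt B+\frac{\beta\eta\sigma}{\sqrt{p(1-\lambda)^3}}\Big)^2.$$
*In particular $\mathcal E\to B$ as $p\to\infty$ with $\eta,\alpha,\beta$ fixed.*

*(c) Under (2),*
$$B\le\mathcal E\le\Big(1-\frac1p\Big)B+\frac{\eta(\mu+L)\sigma^2}{2\mu Lp}.$$
*If also $\alpha\le\beta$, then $\mathcal E\ge(1-\kappa^{-1/2})^2\,\eta\sigma^2/(4\mu p)$.*

Thus $B$ is the smallest number, independent of $p$, that can replace $B_0$ in (3). As $\eta\to0$ with $\alpha$ fixed, $B_0/B\to4\kappa(2-\alpha)/(\sqrt\kappa+1)^2$, which can be arbitrarily close to $8$. With a fixed penalty $\rho=\alpha/\eta$ and $\beta=p\alpha\le1$, part (c) gives
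$$\mathcal E\sim\frac{\eta\sigma^2}{2\mu L}\big(\sqrt{L+\rho}-\sqrt{\mu+\rho}\big)^2\qquad(p\to\infty).$$

We turn to the asynchronous algorithm. Let $U_n=\sum_i|x^i|^2+|\tilde x|^2$ after step $n$. The accumulated error of $N$ steps is
$$J=\mathbb E\Big[2\eta\sum_{n=1}^NF(q_n)+U_N-U_0\Big].$$
Let $J_{\rm quad}$ be this quantity for the same schedule on $Lx^2/2$, $x\in\mathbb R$, started at zero with noise variance $\sigma^2$.

**Theorem 4.2.** *Let $F$ be convex and $L$-smooth, with minimum $F(0)=0$. Let the noise be a martingale difference sequence with $\mathbb E|\xi_n|^2\le\sigma^2$, and let the initial state be square integrable and measurable at time zero. If $\alpha<1$ and $\delta=\eta L/(1-\alpha)<1$, then for every schedule and every $N$,*
$$J\le\frac{2-\delta}{1-\delta}\,J_{\rm quad}.$$

No fairness or mixing assumption is made on the schedule. The limiting constant $2$ is optimal. Indeed, for one worker with no exchanges, $F=0$ gives $J=N\eta^2\sigma^2$, while $J_{\rm quad}/N\to\eta^2\sigma^2/(2-\eta L)$.

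For schemes organized in rounds, set
$$\epsilon=\eta L\tau,\qquad\Gamma_{\rm rs}=\frac1p+\frac\epsilon\alpha,\qquad\Gamma_{\rm rr}=\frac1p+\frac\epsilon\alpha+\sqrt{\epsilon\alpha}.$$
We write $\Gamma=\Gamma_{\rm rs}$ for the reshuffled scheme and $\Gamma=\Gamma_{\rm rr}$ for any deterministic sequence of orders.

**Theorem 4.3.** *Let $\epsilon\le1/4$ and $0<\alpha\le1/2$.*

*(a) If $\alpha\ge2\epsilon$ and all variables start within distance $\Delta$ of the minimizer, then for every $r$,*
$$e_r\le C\Big[\big(1-\tfrac25\eta\mu\tau\big)^r\Delta^2+\frac{\eta\sigma^2}\mu\,\Gamma\Big].$$

*(b) If $\kappa\ge2$, then in both the round-robin and the reshuffled scheme,*
$$\mathcal E\asymp\frac{\eta\sigma^2}\mu\min\{1,\Gamma\}.$$
*For every deterministic sequence of orders, $\mathcal E$ lies between these two values, up to absolute constants.*

So round-robin is a worst order and reshuffling is a best one. All our lower bounds come from a bias of the center in a fixed direction, so averaging the center over time does not remove them.

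**Corollary 4.1.** *Let $\kappa\ge2$ and $\epsilon\le1/4$. Optimizing over $\alpha\le1/2$ gives the following orders.*

| Scheme | Best $\alpha$ | $\mathcal E\big/(\eta\sigma^2/\mu)$ | Largest $p$ with $\mathcal E\asymp\eta\sigma^2/(\mu p)$ |
|---|---|---|---|
| Synchronous, $\tau=1$, $\beta=p\alpha\le1$ | $1/p$ | $\min\{1,\,1/p+p\epsilon\}$ | $\epsilon^{-1/2}$ |
| Round-robin | $\epsilon^{1/3}$ | $1/p+\epsilon^{2/3}$ | $\epsilon^{-2/3}$ |
| Reshuffled | $1$ | $1/p+\epsilon$ | $\epsilon^{-1}$ |

The spectral gap does not explain the second row. Start a round without gradients from $x^j=\cos(2\pi j/p)$ and $\tilde x=x^1$. At each exchange $|x^j-\tilde x|\le\min\{2,2\pi/(p\alpha)\}$. The round therefore removes at most $8\pi$ from a squared disagreement of order $p$, and the gap is $O(1/p)$ for every $\alpha$. A bound whose communication term is $\epsilon$ divided by the gap, as in [5], gives at best $1/p+p\epsilon$.

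## 5 Conclusion

We have determined the limiting worst-case error of synchronous *EASGD* exactly, and the error of round-robin and reshuffled *EASGD* up to absolute constants. In the asynchronous schemes the moving rate need not shrink with $p$, and the order of the exchanges changes the range of linear speed-up polynomially. The exact constant for finite $p$ remains open. Our lower bounds use high dimension, and we have not treated momentum or stale reads of the center.

---

# Supplementary Material

## 6 Auxiliary results and proofs

### 6.1 Quadratic case

In this subsection we run (4) in rounds on $hx^2/2$, with $x\in\mathbb R$, $h\in[\mu,L]$, $\epsilon\le1/4$ and $\alpha\le1/2$. Each noiseless step is given by a nonnegative matrix whose entries are nonincreasing in $h$.

**Lemma 6.1.** *Let $u_k$ be the sum of squares of all $p+1$ variables after $k$ noiseless rounds.*

*(a) From any starting point, $u_k\to0$ at a geometric rate independent of the orders.*

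*(b) Let $h=L$ and $\alpha\ge2\epsilon$. There are numbers $\bar u_k$ with $\sum_{k\ge0}\bar u_k\le C\Gamma/\epsilon$ such that $\mathbb Eu_k\le\bar u_k$ for every nonnegative starting point with sum at most $1$. One such sequence serves for all deterministic orders.*

*Proof.* Fix a round. List the initial values of the workers as $x_1,\dots,x_p$ in their order of exchange. Let $c_j$ be the center before exchange $j$, so that $c_{j+1}=c_j+\alpha(x_j-c_j)$. Put
$$X=\sum_{j=1}^px_j^2,\qquad S=\sum_{j=1}^p(x_j-c_j)^2,\qquad u=X+c_1^2\le3X+2S.$$

Exchange $j$ multiplies $(x_j,c_j)$ by $I-M$, where $M$ is the symmetric matrix of the form $\alpha(x-c)^2+\eta hx^2$. Since $0\preceq M\preceq\frac54I$, we have $I-(I-M)^2\succeq\frac34M$. Local steps do not increase the sum of squares. Hence the round decreases $u$ by at least $\frac34(\alpha S+\eta hX)$, which proves (a).

For (b), the variables stay nonnegative with sum at most $1$. After its exchange, worker $j$ is at least $x_j/4$. Its local steps then remove a fraction $1-(1-\eta L)^{2(\tau-1)}\ge(\tau-1)\eta L$ of its square. The value $u^+$ after the round therefore satisfies
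$$u-u^+\ge\tfrac34\alpha S+\tfrac1{16}\epsilon X\ge\tfrac1{48}\epsilon u.\tag{6}$$

*Deterministic orders.* We claim that
$$u\ge16/p\quad\Longrightarrow\quad S\ge\min\{u/6,\ u^3/(8^4\alpha^2)\}.\tag{7}$$
Assume $u\ge16/p$ and $S\le u/6$. Let $c_{\min},c_{\max}$ be the extremes of $c_1,\dots,c_p$. From $x_j^2\le(x_j-c_j)^2+2x_jc_j$ and $c_1+\sum x_j\le1$ we get $u\le S+2c_{\max}$. By Cauchy–Schwarz,
$$c_{\min}\le\frac1p+\sqrt{\frac Sp}\le\frac2p+\frac S4,$$
$$c_{\max}^2-c_{\min}^2\le\sum_{j<p}|c_{j+1}^2-c_j^2|\le2\alpha\sqrt S(\sqrt X+\sqrt S)\le4\alpha\sqrt{Su}.$$
Thus $u\le4/p+\frac32S+4\sqrt\alpha(Su)^{1/4}$. The first two terms total at most $u/2$, and (7) follows.

By (6) and (7), each round with $u\ge16/p$ either multiplies $u$ by at most $1-\alpha/8$ or increases $u^{-2}$ by at least $1/(C\alpha)$. One alternative occurs in at least half of the rounds, and $u$ never increases. Hence, for $k\ge1$,
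$$u_k\le16/p+(1-\alpha/8)^{k/2}+C\sqrt{\alpha/k}.\tag{8}$$

*Reshuffled orders.* The identity $x_{j+1}-x_j=(x_{j+1}-c_{j+1})-(1-\alpha)(x_j-c_j)$ gives $\sum_{j<p}(x_{j+1}-x_j)^2\le4S$. Over a uniform order, the left side has mean
$$2\Big(X-\frac1p\big(\textstyle\sum_jx_j\big)^2\Big)\ge2\Big(X-\frac1p\Big).$$
Conditionally on the state at the start of the round, it follows that $u\le3X+2\mathbb ES\le3/p+8\mathbb ES$. By (6),
$$\mathbb Eu_k\le3/p+(1-3\alpha/32)^k.\tag{9}$$

Take $\bar u_0=\bar u_1=1$. For $k\ge2$, apply (8) or (9) to the first $\lfloor k/2\rfloor$ rounds. By (6), the remaining rounds contribute a factor $(1-\epsilon/48)^{k/2}$. The resulting bounds sum to at most $C\big(\frac1{p\epsilon}+\frac1\alpha+\sqrt{\alpha/\epsilon}\big)$, without the last term in the reshuffled case. ∎

**Corollary 6.1.** *If $\alpha\ge2\epsilon$, then over $w$ consecutive rounds,*
$$\mathbb EJ_{\rm quad}\le Cp\tau\eta^2\sigma^2\,\Gamma\,(w+1/\epsilon),$$
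*where the expectation is over the orders.*

*Proof.* By linearity and orthogonality of the noise, $J_{\rm quad}/(\eta^2\sigma^2)$ is a sum over steps $m$. Its $m$-th term is $\eta L\sum_{n>m}q_n^2+U_N$ for the noiseless run started, just after step $m$, from the unit vector on worker $i_m$.

This vector stays on that worker until the next round begins, and Lemma 6.1(b) applies from then on. The initial partial round contributes at most $\tau$ to $\sum q_n^2$. A round starting with sum of squares $u_k$ contributes at most $\tau u_k$. Indeed, the squares of the workers' values before their exchanges sum to at most $u_k$, and so do those after their exchanges.

So each of the $p\tau w$ values of $\eta L\sum q_n^2$ has mean at most $\epsilon(1+\sum_k\bar u_k)\le C\Gamma$. The means of the terms $U_N$ total at most $p\tau\sum_k\bar u_k$. ∎

For the noisy run started at zero, write $hq_n=\sum_{m<n}K^h_{nm}\xi_m$.

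**Lemma 6.2.** *We have $K^h_{nm}\ge0$ and $\sum_mK^h_{nm}\le1$. There is $n_0$, independent of the orders, such that for all orders and all $n\ge n_0$,*
$$\sum_m(K^L_{nm})^2\gtrsim\eta L\min\{1,\Gamma_{\rm rs}\}.$$
*In the round-robin scheme the same holds with $\Gamma_{\rm rr}$.*

*Proof.* Place a token on worker $i_n$ and read the steps $m=n-1,n-2,\dots$ backward.

- A token on $i_m$ stops with probability $\eta h$, moves to the center with probability $\alpha_m$, and otherwise stays.
- A token on the center moves to $i_m$ with probability $\alpha_m$, and otherwise stays.
- A token elsewhere stays.

Expanding (4) shows that $K^h_{nm}$ is the probability of stopping at step $m$. This proves the first assertion.

Now take $h=L$ and extend the rounds into the past, periodically in the round-robin case. All steps counted below are within a bounded distance of $n$, so they are actual steps when $n\ge n_0$.

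The token stays through any $\tau$ consecutive steps of its own worker with probability at least $1-\alpha-\epsilon\ge1/4$. Hence each of the last $\tau\lfloor1/(\alpha+\epsilon)\rfloor$ steps of worker $i_n$ has
$$K^L_{nm}\ge\eta L(1-\alpha-\epsilon)^{1/(\alpha+\epsilon)}\ge\eta L/7.$$
This gives $\sum_m(K_{nm}^L)^2\gtrsim\eta L\,\epsilon/(\alpha+\epsilon)$.

With probability at least $1/4$, the token reaches the beginning of its initial block on the same worker. From there its motion splits into stages, each starting on a worker at the beginning of that worker's block.

In a stage, the token waits for the worker's previous block. This is at most $2p$ blocks earlier, and exactly $p$ blocks earlier in the round-robin scheme. It stops there with probability $1-(1-\eta L)^\tau\ge\epsilon/2$. If it does not stop, it travels a further $D$ blocks on the center. With probability $\alpha/(1-\eta L)\le2\alpha$, the variable $D$ is geometric on $\{1,2,\dots\}$ with parameter $\alpha$, and otherwise $D=0$. These choices are independent between stages, with $\mathbb ED\le2$ and $\mathbb ED^2\le4/\alpha$.

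By Markov's inequality, the token stops in a stage $k\le4/\epsilon$ with probability at least $1/2$. Given $k$, let $\Sigma$ be the sum of the $k-1$ values of $D$.

For any orders, $\Sigma\le4k$ with conditional probability at least $1/2$. So with probability at least $1/16$, the token stops in a fixed set of at most $24p\tau/\epsilon=24p/(\eta L)$ steps.

In the round-robin scheme the token stops exactly $pk+\Sigma$ blocks back. Given $k\le4/\epsilon$, Chebyshev's inequality puts $\Sigma$ within $6/\sqrt{\epsilon\alpha}$ of its mean with probability at least $1/2$. So with probability at least $1/16$, the token stops in a fixed set of at most
$$\tau\cdot\frac4\epsilon\cdot\frac{13}{\sqrt{\epsilon\alpha}}=\frac{52}{\eta L\sqrt{\epsilon\alpha}}$$
steps.

Cauchy–Schwarz on these two sets gives lower bounds of order $\eta L/p$ and $\eta L\sqrt{\epsilon\alpha}$, respectively. Together with the first bound, they prove the lemma. ∎

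### 6.2 Generalization to the convex case

*Proof of Theorem 4.2.* For arbitrary vectors $q,g,\tilde x$, convexity of $|\cdot|^2$ gives
$$|(1-\alpha_n)q-\eta g+\alpha_n\tilde x|^2\le(1-\alpha_n)|q|^2+\alpha_n|\tilde x|^2-2\eta\langle g,q\rangle+\frac{\eta^2|g|^2}{1-\alpha_n}.\tag{10}$$
The new center has square at most $(1-\alpha_n)|\tilde x|^2+\alpha_n|q|^2$. Therefore
$$U_n-U_{n-1}\le-2\eta\langle g_n,q_n\rangle+\frac{\eta^2|g_n|^2}{1-\alpha}.$$

Regard (4) as a linear system with initial state $s_0$ and arbitrary inputs $g=(g_1,\dots,g_N)$. Summing the last inequality shows that the quadratic form
$$\Psi(s_0,g)=\sum_n\big(|g_n|^2-2L\langle g_n,q_n\rangle\big)+\frac L\eta(U_0-U_N)$$
satisfies
$$\Psi(s_0,g)\ge(1-\delta)\sum_n|g_n|^2.\tag{11}$$

For the actual gradients, put $\sigma_n^2=\mathbb E|\xi_n|^2$. By (F2) and the martingale property, $\frac L\eta J\le\sum_n\sigma_n^2-\mathbb E\Psi(s_0,g)$. Let $\bar g$ be the conditional mean of $g$ at time zero. Since $\Psi$ is a nonnegative quadratic form,
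$$\mathbb E\Psi(s_0,g)=\mathbb E\Psi(s_0,\bar g)+\mathbb E\Psi(0,g-\bar g)\ge\mathbb E\Psi(0,g-\bar g).$$

When $s_0=0$, we can write $Lq=-Gg$ and $\frac L\eta U_N=|Hg|^2$. Here $G$ is a strictly lower triangular $N\times N$ matrix, and both matrices act identically on each of the $d$ coordinates. By (11), the matrix of $\Psi(0,\cdot)$ satisfies
$$P=I+G+G^T-H^TH\succeq(1-\delta)I.$$

Factor $P=R^TR$ with $R$ lower triangular, by Cholesky factorization in reverse order. The $n$-th component of $R(g-\bar g)$ is $-R_{nn}\xi_n$ plus a vector known before $\xi_n$ is drawn. Its mean square is therefore at least $R_{nn}^2\sigma_n^2$, and
$$\frac L\eta J\le\sum_n(1-R_{nn}^2)\,\sigma_n^2.\tag{12}$$

We now compare (12) with the quadratic. Let $A=(I+G)^{-1}$, $K=GA=I-A$ and $T=HA$. On the quadratic, $g=Lq-\xi$, so $g=-A\xi$ and $Lq=K\xi$. Hence
$$\frac L\eta J_{\rm quad}=\sigma^2\big(\|K\|_F^2+\|T\|_F^2\big).\tag{13}$$
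Since $P=(I+G)^T(I+G)-G^TG-H^TH$,
$$\Phi:=A^TPA=I-K^TK-T^TT,\qquad(1-\delta)A^TA\preceq\Phi\preceq I.$$

The lower triangular matrix $RA$ has diagonal entries $R_{nn}$, and $\Phi=(RA)^T(RA)$. Thus $R_{nn}^2\le\Phi_{nn}\le1$, and we may replace $\sigma_n$ by $\sigma$ in (12). Moreover,
$$\sum_n(1-R_{nn}^2)\le\sum_n(R_{nn}^{-2}-1)\le\|R^{-1}\|_F^2-N=\operatorname{tr}P^{-1}-N.\tag{14}$$

A product of two positive semidefinite matrices has nonnegative trace, so
$$0\le\operatorname{tr}\big[(\Phi^{-1}-I)(\Phi-(1-\delta)A^TA)\big]=N-\operatorname{tr}\Phi-(1-\delta)\big(\operatorname{tr}P^{-1}-\|A\|_F^2\big).$$
Here $N-\operatorname{tr}\Phi=\|K\|_F^2+\|T\|_F^2$. Also $\|A\|_F^2=N+\|K\|_F^2$, because $K$ has zero diagonal. It follows that
$$\operatorname{tr}P^{-1}-N\le\|K\|_F^2+\frac{\|K\|_F^2+\|T\|_F^2}{1-\delta}.$$
Combining this with (12), (13) and (14) proves the theorem. ∎

### 6.3 Strongly convex case

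The lower bounds use one family of functions. These functions turn fluctuations of the workers in a component $y$ into a drift in another component $z$.

**Lemma 6.3.** *Let $h\in(\mu,L)$, $h'=\mu L/h$ and $\chi_h=\sqrt{(h-\mu)(L-h)/(\mu L)}$. For every $d$ there is a $\mu$-strongly convex, $L$-smooth function $F_h(z,y)$ on $\mathbb R\times\mathbb R^d$, minimized at zero, such that:*

*(i) at every point, $\nabla_yF_h$ is $y$ times a scalar in $[\mu,L]$;*

*(ii) $\partial_zF_h(z,y)\le h'(z-\chi_h|y|)$;*

*(iii) $\nabla F_h(\chi_h|y|,y)=(0,hy)$.*

*Proof.* Put $\ell=L-\mu$. Choose $s,c>0$ with $s^2+c^2=1$ and $\mu+\ell s^2=h'$. Then
$$(\ell sc/h')^2=(1-\mu/h')(L/h'-1)=\chi_h^2.$$
For $x=(z,y)$ define
$$F_h(x)=\frac\mu2|x|^2+\frac\ell2\operatorname{dist}(x,\mathcal C)^2,\qquad\mathcal C=\{(z,y):c|y|\le sz\}.$$
The cone $\mathcal C$ is closed and convex, so $\frac12\operatorname{dist}^2$ is convex with a $1$-Lipschitz gradient $\Pi$. We have $\Pi=0$ on $\mathcal C$, and $\Pi=x$ where $cz+s|y|\le0$. In the remaining region,
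$$\Pi=(c|y|-sz)\,(-s,\ cy/|y|).$$

In this last region $0\le c(c|y|-sz)\le|y|$, which gives (i). In all three regions $\Pi_z\le-s(c|y|-sz)$, with equality in the last, which gives (ii).

For $y\ne0$, the point $z=\chi_h|y|$ has $c|y|-sz=c|y|\mu/h'>0$, so it lies in the last region. There $\partial_zF_h=0$ and $\nabla_yF_h=(\mu+\ell c^2\mu/h')y=hy$. ∎

#### 6.3.1 Proof of Theorem 4.1

**Stability.** Give the state $s=(x^1,\dots,x^p,\tilde x)$ the norm $\|s\|^2=\frac1p\sum_i|x^i|^2+\frac\alpha\beta|\tilde x|^2$. In the corresponding inner product, the noiseless update is $s\mapsto s-\nabla\Theta_F(s)$, where
$$\Theta_F(s)=\frac1p\sum_i\Big(\eta F(x^i)+\frac\alpha2|x^i-\tilde x|^2\Big).$$

For $F=h|x|^2/2$, the Hessian acts as $M_h$ on $(\bar x,\sqrt{\alpha/\beta}\,\tilde x)$. It acts on the deviations $x^i-\bar x$ as the scalar $\alpha+\eta h$, which lies between the eigenvalues of $M_h$. Hence for general $F$, the function $\Theta_F$ is $\lambda_{\min}(M_\mu)$-strongly convex and $\lambda_{\max}(M_L)$-smooth. By (F3), the update is $\lambda$-Lipschitz. The same proof applies when the average over $i$ is replaced by an expectation on any probability space.

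Assume (5). The update contracts the Wasserstein distance $W_2$, so there is a unique stationary law with finite second moment. Coupling with a stationary run through the same noise gives the estimate in (a). Finiteness of $\mathcal E$ will follow from (b).

We also record a perturbation bound. Suppose $s'_t$ follows (1) with the same noise as $s_t$, up to an error of root mean square norm at most $\iota$ per step. Summing a geometric series gives
$$\limsup_t\big(\mathbb E|\tilde x_t-\tilde x'_t|^2\big)^{1/2}\le\sqrt{\beta/\alpha}\;\frac{\iota}{1-\lambda}.\tag{15}$$

If (5) fails, $I-M_L$ has eigenvalues $\phi\le-1$ and $\phi'\in(\phi,1)$. The off-diagonal entry of its $t$-th power is $\sqrt{\alpha\beta}\,((\phi')^t-\phi^t)/(\phi'-\phi)$, which does not tend to zero. On $Lx^2/2$, the variance of the center is a positive multiple of the sum of the squares of these entries. It therefore diverges.

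**Upper bounds.** Substituting $\omega=2t/(1+t)$ gives
$$\frac{(\omega-a)(b-\omega)}{\omega(2-\omega)}=\frac14\Big[b(2-a)+a(2-b)-(2-a)(2-b)t-\frac{ab}t\Big].\tag{16}$$
So the maximum over $\omega\in(0,2)$ is $\theta=\mu LB/\sigma^2$. It is attained at a point $\omega_*\in(a,b)$, where $t^2=ab/((2-a)(2-b))$. Under (2) we have $a+b\le2$, and so $\omega_*\le1$.

The polynomial $(\omega-a)(\omega-b)+\theta\omega(2-\omega)$ has a double root at $\omega_*$ and is positive at $0$. It therefore equals $(1-\theta)(\omega-\omega_*)^2$, with $\theta<1$. Comparing coefficients, for all vectors $w,g$,
$$\eta^2Q(w,g)+\theta\big(|w|^2-|(1-\alpha)w-\eta g|^2\big)=(1-\theta)\,|\alpha w+\eta g-\omega_*w|^2\ge0.\tag{17}$$

To prove the upper bound in (c), work under the stationary law. Let $\bar f=\frac1p\sum_i\nabla F(x^i)$, $w^i=x^i-\bar x$ and $f^i=\nabla F(x^i)-\bar f$. By (F1),
$$\mathbb EQ(\bar x,\bar f)+\frac1p\sum_i\mathbb EQ(w^i,f^i)\le0.\tag{18}$$
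The next value of $w^i$ is $(1-\alpha)w^i-\eta f^i+\eta(\xi^i-\bar\xi)$, where $\bar\xi$ is the average noise. Stationarity and (17) give $\mathbb EQ(w^i,f^i)\ge-(1-\frac1p)\theta\sigma^2$.

Since $\beta\le1$, convexity and stationarity give $\mathbb E|\tilde x|^2\le\mathbb E|\bar x|^2$. Applying (10) to the update of $\bar x$ then yields
$$\mathbb E\langle\bar f,\bar x\rangle\le\frac{\eta}{2(1-\alpha)}\mathbb E|\bar f|^2+\frac{\eta\sigma^2}{2p}.$$
By (2), this implies $\mathbb EQ(\bar x,\bar f)\ge\mu L\,\mathbb E|\tilde x|^2-\eta(\mu+L)\sigma^2/(2p)$. Substituting both estimates in (18) proves the upper bound in (c).

For (b), consider the map on pairs of a law with finite second moment and a vector,
$$(\operatorname{Law}x,\ m)\mapsto\Big(\operatorname{Law}\big(x-\eta\nabla F(x)-\alpha(x-m)+\eta\xi\big),\ m+\beta(\mathbb Ex-m)\Big).$$
By the stability argument, it is a $\lambda$-contraction for the complete metric $(W_2^2+\frac\alpha\beta|m-m'|^2)^{1/2}$. At its fixed point, $\mathbb Ex=m$ and $\mathbb E\nabla F(x)=0$. By (F1), (17) and invariance of the law,
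$$0\ge\mathbb EQ(x,\nabla F(x))=\mu L|m|^2+\mathbb EQ(x-m,\nabla F(x))\ge\mu L|m|^2-\theta\sigma^2.$$
Thus $|m|^2\le B$. The map $x\mapsto(1-\alpha)x-\eta\nabla F(x)$ is $\lambda$-Lipschitz, so also $\mathbb E|x-m|^2\le\eta^2\sigma^2/(1-\lambda^2)$.

Run $p$ independent stationary copies of this worker with the center held at $m$. This system follows (1) except in the update of the center. The error there has root mean square norm at most $\sqrt{\alpha/\beta}\,\beta\eta\sigma/\sqrt{p(1-\lambda^2)}$. Now (15) proves the upper bound in (b).

**Lower bounds.** Fix $h\in(\mu,L)$. Let $(y^i_t,\tilde y_t)$ be the stationary run on $h|y|^2/2$ with noise $\mathcal N(0,\sigma^2I_d/d)$. Then $y^i_t\sim\mathcal N(0,vI_d/d)$, where $v$ does not depend on $d$. Consequently,
$$\mathbb E(|y^i_t|-\sqrt v)^2\le\mathbb E(|y^i_t|^2-v)^2/v=2v/d.$$

Use this noise in the $y$ component of $F_h$, and no noise in $z$. By Lemma 6.3(iii) and smoothness, the workers $(\chi_h\sqrt v,y_t^i)$ and the center $(\chi_h\sqrt v,\tilde y_t)$ follow (1) up to an error of root mean square norm at most $\eta L\chi_h\sqrt{2v/d}$. Letting $d\to\infty$ in (15) gives
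$$\mathcal E\ge\chi_h^2\,v.\tag{19}$$

Choose $h$ with $\alpha+\eta h=\omega_*$, and put $v_*=\eta^2\sigma^2/(\omega_*(2-\omega_*))$. By (16), $\chi_h^2v_*=B$. The deviation of $y^i$ from the workers' average $\bar y$ has variance $(1-\frac1p)v_*$. Hence $v\ge(1-\frac1p)v_*$, which completes (b).

Under (2), the update matrix for this $h$ is nonnegative, because $\omega_*\le1$ and $\beta\le1$. The coefficient in $y^i_t$ of its own noise $\xi^i_{t-1-j}$ is then at least $\eta(1-\omega_*)^j$. Hence $v\ge v_*$ and $\mathcal E\ge B$.

Finally, let $\alpha\le\beta\le1$ and $h=\sqrt{\mu L}$. Since $\mathbb E|\tilde y|^2\le\mathbb E|\bar y|^2\le v$,
$$2v\ge\mathbb E|\bar y|^2+\frac\alpha\beta\mathbb E|\tilde y|^2=\frac{\eta^2\sigma^2}p\big[(2M_h-M_h^2)^{-1}\big]_{11}\ge\frac{\eta^2\sigma^2}{2p}\big[M_h^{-1}\big]_{11}=\frac{\eta\sigma^2}{2hp}.$$
As $\chi_h^2/h=(1-\kappa^{-1/2})^2/\mu$, inequality (19) gives the last claim. ∎

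#### 6.3.2 Proof of Theorem 4.3

**Part (a).** Let $V_r=\sum_i\mathbb E|x^i|^2$ and $Z_r=\mathbb E|\tilde x|^2$ at the start of round $r$. Put
$$\zeta=1-(1-\alpha)^p\in[\alpha,p\alpha],\qquad Y_r=\frac\zeta\alpha Z_r,\qquad\gamma=\eta\mu\tau\le\min\Big\{\frac14,\frac\zeta2\Big\}.$$
Within a round, the successive centers satisfy $|c_{j+1}|^2\le(1-\alpha)|c_j|^2+\alpha|x_j|^2$. Iterating and summing gives
$$pe_r\le V_r+Y_r,\qquad Y_{r+1}\le(1-\zeta)Y_r+\zeta V_r.\tag{20}$$

By (F3), a local step increases $\mathbb E|x^i|^2$ by at most $\eta^2\sigma^2$. So the sum of $\mathbb E|q_n|^2$ over round $l$ is at least $V_l+(\tau-1)(V_{l+1}-p\tau\eta^2\sigma^2)$.

Apply Theorem 4.2 to rounds $m,\dots,r-1$, conditionally on the orders. Here $\delta\le1/2$ and $2F(q)\ge\mu|q|^2$. Corollary 6.1 and $\gamma\le\Gamma$ give
$$V_r+Z_r+\eta\mu\sum_{l=m}^{r-1}\big(V_l+(\tau-1)V_{l+1}\big)\le V_m+Z_m+\Lambda\Big(r-m+\frac1\epsilon\Big),\tag{21}$$
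where $\Lambda=Cp\tau\eta^2\sigma^2\Gamma$.

Define
$$W_r=(1+\eta\mu(\tau-1))V_r+Z_r+\frac\gamma{2\zeta}Y_r,$$
so that $V_r\le W_r\le\frac54(V_r+Y_r)$. Sum the second inequality of (20) over the same rounds, multiply by $\gamma/(2\zeta)$, and add the result to (21). With $\nu=2\gamma/5$, we obtain
$$W_r+\nu\sum_{l=m}^{r-1}W_l\le W_m+\Lambda\Big(r-m+\frac1\epsilon\Big)\qquad(0\le m<r).$$

Average these inequalities with weights $w_0=(1-\nu)^{r-1}$ and $w_m=\nu(1-\nu)^{r-1-m}$ for $m\ge1$. Their partial sums are $\sum_{m\le l}w_m=(1-\nu)^{r-1-l}$. Hence $W_1,\dots,W_{r-1}$ cancel, and $\sum_mw_m(r-m)\le1/\nu$. Since $W_0\le\frac52p\Delta^2$,
$$V_r\le W_r\le\tfrac52p\Delta^2(1-\nu)^r+2\Lambda/\nu.$$
As $\nu\le\zeta/2$, induction in (20) gives $Y_r\le5p\Delta^2(1-\nu)^r+2\Lambda/\nu$. The first inequality of (20) now proves (a).

**Upper bound in (b).** Part (a) gives $\mathcal E\le C\eta\sigma^2\Gamma/\mu$ when $\alpha\ge2\epsilon$, and otherwise $\Gamma\ge1/2$. It thus suffices to show $\mathcal E\le\eta\sigma^2/\mu$.

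Fix the orders. By (F3) and convexity, the new value of the active worker satisfies
$$\mathbb E|x^{i_n}|^2\le(1-\alpha_n-\eta\mu)\mathbb E|q_n|^2+\alpha_n\mathbb E|\tilde x|^2+\eta^2\sigma^2.$$
The new center has second moment at most $(1-\alpha_n)\mathbb E|\tilde x|^2+\alpha_n\mathbb E|q_n|^2$. After subtracting $\eta\sigma^2/\mu$, the vector of second moments is therefore bounded entrywise by a noiseless run on $\mu x^2/2$. By Lemma 6.1(a), that run tends to zero uniformly in the orders.

**Lower bound in (b).** Let $\Gamma'=\Gamma_{\rm rr}$ for round-robin, and $\Gamma'=\Gamma_{\rm rs}$ for any other fixed orders. Use $F_h$ with $h=(\mu+L)/2$, so that $\chi_h^2=(\kappa-1)^2/(4\kappa)\ge\kappa/16$. Start at zero, with noise $\mathcal N(0,\sigma^2I_d/d)$ in the $y$ component only. Write $q_n=(z_n,y_n)$.

By Lemma 6.3(i), the $y$ components follow the quadratic iteration with a random curvature in $[\mu,L]$ at each step. Entrywise monotonicity of the step matrices gives, on every sample path,
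$$y_n=\sum_{m<n}k_{nm}\xi_m,\qquad K^L_{nm}/L\le k_{nm}\le K^\mu_{nm}/\mu.$$
Consequently $|y_n|^2\ge\frac{\sigma^2}{L^2}\sum_m(K^L_{nm})^2-\Xi_n$, where
$$\Xi_n=\mu^{-2}\sum_{m,m'}K^\mu_{nm}K^\mu_{nm'}\,\big|\langle\xi_m,\xi_{m'}\rangle-\sigma^2\mathbf 1_{m=m'}\big|.$$

The rows of $K^\mu$ sum to at most $1$, so $\mathbb E\Xi_n\le\sigma^2\mu^{-2}\sqrt{2/d}$. By Lemma 6.2, we can choose $d$ large, uniformly in the orders, so that for all $n\ge n_0$,
$$\mathbb E|y_n|\ge\frac\sigma L\Big(\sum_m(K^L_{nm})^2\Big)^{1/2}-\sqrt{\mathbb E\Xi_n}\ge\varrho,\qquad\varrho^2\asymp\frac{\eta\sigma^2}L\min\{1,\Gamma'\}.$$

By Lemma 6.3(ii), the new $z$ component of the active worker is at least
$$(1-\alpha_n-\eta h')z_n+\alpha_n\tilde z+\eta h'\chi_h|y_n|.$$
In particular, all $z$ components stay nonnegative. From step $n_0$ on, the vector of the $p+1$ numbers $\chi_h\varrho-\mathbb Ez$ is bounded entrywise by the noiseless run on $h'x^2/2$ started with all entries equal to $\chi_h\varrho$. That run tends to zero uniformly in the orders, by Lemma 6.1(a).

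Hence $\liminf\mathbb E\tilde z\ge\chi_h\varrho$, and this also holds after averaging over random orders. We conclude that
$$\mathcal E\ge\chi_h^2\varrho^2\gtrsim\frac{\eta\sigma^2}\mu\min\{1,\Gamma'\}.\qquad∎$$

#### 6.3.3 Proof of Corollary 4.1

In the synchronous case, (2) holds, $\alpha\le\beta$ and $b\le1$. Rationalizing the difference of square roots in $B$ gives
$$B\asymp\frac{\sigma^2(b-a)^2}{\mu Lb}\asymp\frac{\eta\sigma^2}\mu\cdot\frac\epsilon{\alpha+\epsilon}.$$
By Theorem 4.1(c), $\mathcal E\asymp\frac{\eta\sigma^2}\mu\big(\frac1p+\frac\epsilon{\alpha+\epsilon}\big)$. Under the constraint $p\alpha\le1$, the choice $\alpha=1/(2p)$ is optimal in order.

The other two rows follow from Theorem 4.3(b). For round-robin, $\epsilon/\alpha+\sqrt{\epsilon\alpha}\ge\epsilon^{2/3}$ for every $\alpha$, and $\alpha=\epsilon^{1/3}/2$ attains this order. For reshuffling, take $\alpha=1/2$. ∎
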